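\documentclass[12pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{df}{Definition}
\newtheorem{pte}[df]{Property}
\newtheorem{cor}[df]{Corollary}
\newtheorem{lm}[df]{Lemma}
\newtheorem{thm}[df]{Theorem}
\newtheorem*{claim}{Claim}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cand}{\mathcal{C}}
\newcommand{\hx}{\hat x}
\newcommand{\hy}{\hat y}
\newcommand{\point}[1]{\medskip$\bullet$ \textit{#1}\par\nopagebreak\noindent}

\title{Scheduling around a common due date with uniformly random penalties
in expected polynomial time, for unrestrictive due dates
or comparable processing times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact methods for just-in-time scheduling are usually compared on random instances,
with no guarantee on their running time.
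We study the minimization of weighted earliness and tardiness around a common due date
on a single machine, where each task has two unrelated unit penalties.
This problem is NP-hard, and no pseudo-polynomial algorithm is known for it.
We give an exact algorithm whose expected number of arithmetic operations
is polynomial in the number of tasks when the earliness and tardiness penalties
are independent and uniform on two fixed real intervals.
Other bounded densities are allowed under a condition on their upper tails.
The processing times need not be random.
They are arbitrary if the due date is unrestrictive.
For any other due date, the ratio of the longest to the shortest must be bounded.
The degree of the polynomial depends only on this bound and on the constants of the distributions.
The proof rests on a dominance property showing that, in the plane of the two Smith ratios,
a monotone staircase almost separates the early tasks from the tardy ones.
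\end{abstract}

\textbf{Keywords}: Just-in-time scheduling, dominance properties,
dynamic programming, average-case analysis

\section{Introduction}

A single machine has to process a set $J$ of $n\ge2$ tasks, one at a time and without preemption.
Task $j$ is available from time $0$ and takes $p_j>0$ time units.
A schedule is described by its completion times $(C_j)_{j\in J}$.
Given a due date $d\ge0$ and unit penalties $\alpha_j$ and $\beta_j$,
the common due date problem asks for a schedule minimizing
\[
\sum_{j\in J}\big(\alpha_j[d-C_j]^+ +\beta_j[C_j-d]^+\big),
\qquad\text{where } [x]^+=\max(x,0).
\]
The due date is \emph{unrestrictive} if $d\ge\sum_j p_j$.

The problem is NP-hard even for an unrestrictive due date and $\alpha=\beta$~\cite{HP}.
Optimal schedules are V-shaped: the early tasks are sorted by $\alpha_j/p_j$
and the tardy ones by $\beta_j/p_j$.
If $\alpha=\beta$, the two orders coincide, and dynamic programming along this order
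takes pseudo-polynomial time~\cite{HP,HKS,HV}.
For unrelated penalties there is no common order to follow.
To our knowledge, no polynomial algorithm is known in that case
even for polynomially bounded processing times.

Random instances nevertheless appear to be easy.
Van den Akker, Hoogeveen and van de Velde~\cite{AHV} found a column generation bound
to be remarkably tight on them.
Sourd~\cite{Sourd} solved the benchmark of Biskup and Feldmann~\cite{BF} up to $1000$ tasks,
using a time-indexed relaxation that takes advantage of its short processing times.
Falq, Fouilhoux and Kedad-Sidhoum~\cite{FFK} looked for exact methods
that are insensitive to the length of the tasks.
They proposed mixed integer formulations in natural variables,
along with a random benchmark having long processing times.
These formulations have the desired insensitivity, but reach only about $50$ tasks.
One may therefore ask whether some exact method solves such random instances in polynomial time,
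however long the tasks are.

For the knapsack problem, Beier and V\"ocking~\cite{BV1} answered the analogous question:
random profits give an expected polynomial time for arbitrary weights.
They later showed how to turn a pseudo-polynomial algorithm for a binary linear problem
into an algorithm that is fast on perturbed data~\cite{BV2},
and R\"oglin and Teng~\cite{RT} obtained expected polynomial time in that setting.
These general results start from a pseudo-polynomial algorithm, which is what is missing here.

\medskip
In this article, we prove a result of this kind for the common due date problem.
We scale the penalties to lie in $[0,1]$.
We call them \emph{$\phi$-random} if all $2n$ of them are independent,
each has a density bounded by $\phi$,
and there are $\bar\alpha,\bar\beta\in(0,1]$ such that,
for all $j\in J$ and $x\in[0,1]$,
\begin{equation}\label{model}
\alpha_j\le\bar\alpha,\qquad \beta_j\le\bar\beta,\qquad
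\Pr[\alpha_j\ge(1-x)\bar\alpha]\ge\frac x\phi,\qquad
\Pr[\beta_j\ge(1-x)\bar\beta]\ge\frac x\phi .
\end{equation}
Uniform earliness penalties on one interval and uniform tardiness penalties on another
satisfy this definition.
The laws may also differ from task to task.
For instance, each penalty may be uniform on its own interval of length $1/\phi$
with probability $1-1/\phi$, and uniform on $[0,1]$ otherwise.
We set
\begin{equation}\label{defr}
r=1\ \text{ if $d$ is unrestrictive},\qquad r=p_{\max}/p_{\min}\ \text{ otherwise}.
\end{equation}

Our main result (Theorem~\ref{main}) is an exact algorithm which,
\emph{for all fixed $p$ and $d$ and for $\phi$-random penalties,
performs at most $n^{C(\phi,r)}$ operations in expectation}.
An operation is an arithmetic operation or a comparison on real numbers.
Thus nothing is assumed on the processing times in the unrestrictive case.
The generators of~\cite{BF} and~\cite{FFK} have $r\le20$ and $r\le10$.
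They are covered for every due date, with $\phi=2$,
once their integer penalties are replaced by real ones drawn from the same ranges.
In contrast, for such instances with an unrestrictive due date,
plain branch-and-bound on the compact formulation of~\cite{FFK}
needs exponentially many nodes with high probability (Property~\ref{bb}).

The main step is to reconcile the two orders.
We show that an optimal schedule can be read along both orders at once,
while remembering only a few exceptional tasks.
These tasks come from short lists that are computed in advance.

\medskip
Section~\ref{sec_enc} encodes the dominant schedules and evaluates three exchanges.
Section~\ref{sec_dom} derives the dominance properties,
first for the unrestrictive case and then for the general one.
Section~\ref{sec_algo} describes the algorithm and proves its validity.
Section~\ref{sec_random} analyses random instances.

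\section{Encoding and exchanges}\label{sec_enc}

We write $x(S)=\sum_{j\in S}x_j$, $a_j=\alpha_j/p_j$ and $b_j=\beta_j/p_j$,
and we denote the optimal value by $\OPT$.
We assume throughout that the penalties lie in $(0,1]$,
that the $a_j$ are distinct and that the $b_j$ are distinct.
For $\phi$-random penalties this holds with probability one.
No other use of randomness is made before Section~\ref{sec_random}.
We start from the classical dominance properties~\cite{HP,HKS,HV},
which are stated for unrelated penalties in~\cite[Sections 4.1 and 5.1]{FFK}.

\begin{lm}\label{classical}
(i) Some optimal schedule has no idle time between tasks,
and either starts at time $0$ or has a task completing at $d$.\\
(ii) In every optimal schedule, the tasks completing by $d$ appear by increasing $a_j$,
and the tasks starting at or after $d$ appear by decreasing $b_j$.
\end{lm}

\point{Encoding a schedule by a central task and a partition}
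A \emph{pair} $(c,E)$ consists of a \emph{central} task $c$ and a subset $E$ of $J_c=J\setminus\{c\}$.
We put $T=J_c\setminus E$, and we call the tasks of $E$ \emph{early} and those of $T$ \emph{tardy}.
The \emph{sequence} of the pair is $E$ by increasing $a_j$, then $c$, then $T$ by decreasing $b_j$.
Let
\begin{align*}
g&=p_c\,\alpha(E)+\sum_{\{l,m\}\subseteq E}p_lp_m\min(a_l,a_m)
+\sum_{\{l,m\}\subseteq T}p_lp_m\min(b_l,b_m)+\sum_{l\in T}\beta_lp_l,\\
w&=\beta_c+\beta(T)-\alpha(E),
\end{align*}
where $\{l,m\}$ ranges over two-element sets.
If the sequence is processed without idle time and $C_c=d+h$, then
$g+hw=\sum_{l\in E}\alpha_l(d-C_l)+\sum_{l\notin E}\beta_l(C_l-d)$.
The total penalty is therefore
\begin{equation}\label{cost}
g+hw+\sum_{l\in E}(\alpha_l+\beta_l)[C_l-d]^+ +\sum_{l\notin E}(\alpha_l+\beta_l)[d-C_l]^+ .
\end{equation}
The \emph{schedule of the pair} is the one obtained for $h=[p(E)+p_c-d]^+$.
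It does not start before time $0$, so it is feasible.
For this value of $h$ we define
\begin{equation}\label{deff}
f(c,E)=g+hw+2n\,[p(E)-d]^+ .
\end{equation}
A pair is \emph{optimal} if $p(E)\le d$ and its schedule is optimal.
In that case $0\le h\le p_c$.

\begin{lm}\label{encoding}
(i) The schedule of a pair has total penalty at most $f(c,E)$, with equality if $p(E)\le d$.\\
(ii) An optimal pair exists. In particular, $\min f=\OPT$.
\end{lm}

\begin{proof}
Since $h\ge0$, the last sum in~\eqref{cost} vanishes.
The tasks of $E$ complete by $\max(d-p_c,p(E))$,
so the other sum lies between $0$ and $2n[p(E)-d]^+$. This proves (i).

Take the schedule of Lemma~\ref{classical}(i).
Some task completes at or after $d$, since otherwise a small delay would reduce the penalty.
Let $c$ be the first such task and $E$ the set of its predecessors.
Either $C_c=d$ or the schedule starts at $0$.
In both cases $p(E)\le d$ and $C_c=\max(d,p(E)+p_c)$.
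By Lemma~\ref{classical}(ii), this is the schedule of $(c,E)$.
\end{proof}

\point{Inversions}
An \emph{inversion} of a pair is a couple $(i,j)\in E\times T$ with $a_i>a_j$ and $b_i<b_j$.
Per unit of length, each of these two tasks is better suited to the side of the other.
If there is no inversion, a monotone staircase separates $E$ from $T$ in the $(a,b)$ plane.
With an inversion we associate
\[
\epsilon_{ij}=\frac{|p_i-p_j|}{\max(p_i,p_j)},\qquad
D_{ij}=\sum_{l\in E\setminus\{i\}}p_l\,[\min(a_l,a_i)-a_j]^+
+\sum_{l\in T\setminus\{j\}}p_l\,[\min(b_l,b_j)-b_i]^+ .
\]
Three \emph{exchanges} remove the inversion: moving $j$ to $E$, moving $i$ to $T$, or doing both.
They are the insert and swap operations from which~\cite{FFK2} derives dominance inequalities.
The next lemma evaluates them.

\begin{lm}\label{exchange}
Let $(i,j)$ be an inversion and let $h\in[0,p_c]$ be fixed.
There are reals $q_i$ and $q_j$ such that the three exchanges change $g+hw$ respectively by
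\begin{equation}\label{three}
p_j(q_j+p_ia_j),\qquad p_i(p_jb_i-q_i),\qquad p_jq_j-p_iq_i,
\end{equation}
and such that
\begin{equation}\label{star}
q_i-q_j\ \ge\ D_{ij}+p_j(b_j-b_i)+(p_j-p_i)\,b_i .
\end{equation}
\end{lm}

\begin{proof}
Set $U(a)=(p_c-h)a+\sum_{l\in E\setminus\{i\}}p_l\min(a,a_l)$
and $V(b)=hb+\sum_{l\in T\setminus\{j\}}p_l\min(b,b_l)$.
A task $m\in\{i,j\}$ contributes $p_mU(a_m)$ to $g+hw$ if it is early,
and $p_m(V(b_m)+\beta_m)$ if it is tardy.
To this we must add $p_ip_ja_j$ if both tasks are early, and $p_ip_jb_i$ if both are tardy.
Hence~\eqref{three} holds with $q_m=U(a_m)-V(b_m)-\beta_m$.
Finally,
\[
q_i-q_j=D_{ij}+(p_c-h)(a_i-a_j)+h(b_j-b_i)+\beta_j-\beta_i,
\]
and $\beta_j-\beta_i=p_j(b_j-b_i)+(p_j-p_i)b_i$, which gives~\eqref{star}.
\end{proof}

Since the penalties are at most $1$, every inversion satisfies
\begin{equation}\label{small}
p_ia_j\le1,\qquad p_jb_i\le1,\qquad (p_i-p_j)\,b_i\le\epsilon_{ij}.
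\end{equation}

\section{Dominance properties}\label{sec_dom}

Optimal pairs may have inversions.
We show that $D_{ij}$ is then at most proportional to the relative difference of lengths $\epsilon_{ij}$.
The analysis of Section~\ref{sec_random} relies on this factor
to handle large groups of tasks of nearly equal length.

\subsection{The unrestrictive case}

\begin{lm}\label{unres}
\textbf{If} $d\ge p(J)$ and $(i,j)$ is an inversion of an optimal pair,\\
\textbf{then} $p_i>p_j$ and $D_{ij}+p_j(b_j-b_i)\le2\epsilon_{ij}$.
\end{lm}

\begin{proof}
Every pair has $h=0$ and total penalty $g$.
So the three quantities~\eqref{three} are non-negative, that is,
$q_j\ge-p_ia_j$, $q_i\le p_jb_i$ and $p_iq_i\le p_jq_j$.

Suppose that $p_i\le p_j$.
Then $p_j(q_i-q_j)\le(p_j-p_i)q_i\le p_j(p_j-p_i)b_i$.
This contradicts~\eqref{star}, because $b_j>b_i$.
Hence $p_i>p_j$, and $p_i(q_i-q_j)\le-(p_i-p_j)q_j\le p_i-p_j$ by~\eqref{small}.
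Thus $q_i-q_j\le\epsilon_{ij}$, and we conclude by~\eqref{star} and~\eqref{small}.
\end{proof}

\subsection{General case}

When $d<p(J)$, an exchange may push the first task before time $0$.
We therefore keep the starting time of the schedule and let the central task move.
We denote by $i_0$ the last task of $E$ in the sequence, if $E\neq\emptyset$.

\begin{lm}\label{gen}
\textbf{If} $d<p(J)$ and $(i,j)$ is an inversion of an optimal pair,\\
\textbf{then} $D_{ij}+p_j(b_j-b_i)\le14r\,\epsilon_{ij}$.
If moreover $i\ne i_0$, then $D_{ij}+p_i(a_i-a_j)\le28r^2\epsilon_{ij}$.
\end{lm}

\begin{proof}
Let $g,w,h$ be the values of the optimal pair.
Apply one of the exchanges, and let $E',g',w'$ be the new values.
The difference $\ell=p(E')-p(E)$ is respectively $p_j$, $-p_i$ or $p_j-p_i$.
Process the new sequence from the old starting time, so that $c$ completes at $d+h+\ell$.

Since $0\le h\le p_c$, the tasks of $E'$ complete by $d+\ell$, and the others at or after $d+\ell$.
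So only tasks completing between $d$ and $d+\ell$ contribute to the two sums of~\eqref{cost}.
There are at most $r+1\le2r$ of them, and each contributes at most $2|\ell|$.
Moreover $|w'-w|\le2$. Optimality then gives
\[
0\ \le\ (g'+hw')-(g+hw)+\ell w+6r|\ell| .
\]
Put $\tilde q_m=q_m+w$. By~\eqref{three} and~\eqref{small}, the three exchanges yield
\[
\tilde q_j\ge-7r,\qquad \tilde q_i\le7r,\qquad p_i\t\hspace{0pt}ilde{}\kern0pt
\]
\vspace{-2.2\baselineskip}
\[
\phantom{\tilde q_j\ge-7r,\qquad \tilde q_i\le7r,\qquad}
\]
that is, in full,
\[
\tilde q_j\ge-7r,\qquad \tilde q_i\le7r,\qquad p_i\tilde q_i-p_j\tilde q_j\le6r\,|p_i-p_j| .
\]
If $p_i\ge p_j$, we write $p_i(q_i-q_j)=(p_i\tilde q_i-p_j\tilde q_j)-(p_i-p_j)\tilde q_j$.
Otherwise we write $p_j(q_i-q_j)=(p_i\tilde q_i-p_j\tilde q_j)+(p_j-p_i)\tilde q_i$.
In both cases $q_i-q_j\le13r\,\epsilon_{ij}$,
and the first statement follows from~\eqref{star} and~\eqref{small}.

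If $i\ne i_0$, the term $l=i_0$ of $D_{ij}$ equals $p_{i_0}(a_i-a_j)$.
Hence $p_i(a_i-a_j)\le rD_{ij}$, which gives the second statement.
\end{proof}

Setting $\kappa=28r^2$, we can state the two cases together.

\begin{cor}\label{both}
Let $(i,j)$ be an inversion of an optimal pair. Then $p_i\ne p_j$, and\\
(i) \textbf{if} $p_j<p_i$, \textbf{then} $D_{ij}+p_j(b_j-b_i)\le\kappa\,\epsilon_{ij}$;\\
(ii) \textbf{if} $p_i<p_j$ and $i\ne i_0$, \textbf{then} $D_{ij}+p_i(a_i-a_j)\le\kappa\,\epsilon_{ij}$.
\end{cor}

\subsection{Candidate sets}\label{sec_cand}

The quantity $D_{ij}$ depends on the unknown partition.
We now replace it by conditions that involve only the data.
Fix $c\in J$ and $i\in J_c$, and for $l\in J_c$ set
\[
x_l=a_i-a_l,\qquad y_l=b_l-b_i,\qquad \epsilon_l=1-p_l/p_i .
\]
The \emph{candidate set} $\Cand^T_c(i)$ consists of the tasks $j\in J_c$
with $x_j>0$, $y_j>0$ and $\epsilon_j>0$ that satisfy
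\begin{align}
p_jy_j&\le\kappa\,\epsilon_j,\tag{C1}\label{C1}\\
\sum_{l:\ x_l\le0<y_l}p_l\min(x_j,\,y_j,\,y_l)&\le\kappa\,\epsilon_j,\tag{C2}\label{C2}\\
\sum_{l\in H_j}\min\big(p_l(x_j-x_l),\ p_ly_l,\ \epsilon_j\big)&\le4\kappa\,\epsilon_j,\tag{C3}\label{C3}
\end{align}
where $H_j=\{l\in J_c\mid 0<x_l<x_j,\ y_l>0,\ 0<\epsilon_l\le2\epsilon_j\}$.
The set $\Cand^E_c(i)$ is defined in the same way, with $a$ and $b$ interchanged.
The \emph{width} $\omega$ of the instance is the largest cardinality of a candidate set.

\begin{lm}\label{candidates}
Let $(i,j)$ be an inversion of an optimal pair $(c,E)$.\\
(i) \textbf{If} $p_j<p_i$, \textbf{then} $j\in\Cand^T_c(i)$.\\
(ii) \textbf{If} $p_i<p_j$ and $i\ne i_0$, \textbf{then} $i\in\Cand^E_c(j)$.
\end{lm}

\begin{proof}
In the above notation, Corollary~\ref{both}(i) reads
\begin{equation}\label{key}
\sum_{l\in E\setminus\{i\}}p_l\big[x_j-[x_l]^+\big]^+
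+\sum_{l\in T}p_l\,[\min(y_l,y_j)]^+\ \le\ \kappa\,\epsilon_j .
\end{equation}
The term $l=j$ gives~\eqref{C1}.
A task with $x_l\le0<y_l$ contributes $p_lx_j$ to~\eqref{key} if it is early,
and $p_l\min(y_l,y_j)$ if it is tardy. This gives~\eqref{C2}.

For~\eqref{C3}, inequality~\eqref{key} first shows that
$\sum_{l\in H_j\cap E}p_l(x_j-x_l)\le\kappa\epsilon_j$.
If $H_j\cap T$ is not empty, let $m$ be its task with the largest $y_m$.
Then $(i,m)$ is an inversion with $p_m<p_i$.
Applying~\eqref{key} to $m$ gives
$\sum_{l\in H_j\cap T}p_ly_l\le\kappa\epsilon_m\le2\kappa\epsilon_j$.
So the left side of~\eqref{C3} is at most $3\kappa\epsilon_j$, and (i) is proved.

The quantity $D_{ij}$ is unchanged when $(a,E,i)$ and $(b,T,j)$ are interchanged.
So (ii) follows in the same way from Corollary~\ref{both}(ii),
except that $i_0$ must be set aside before $m$ is chosen.
Its term in~\eqref{C3} is bounded by the third argument of the minimum,
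and $3\kappa+1\le4\kappa$.
\end{proof}

\section{An exact algorithm}\label{sec_algo}

\subsection{Following the two orders at once}

Fix $c\in J$.
Let $A_u$ be the set of the $u$ tasks of $J_c$ with the largest $a_j$,
and $B_v$ the set of the $v$ tasks of $J_c$ with the largest $b_j$.
Let $\mathcal L^E$ be the family of the sets $X\subseteq J_c$
such that $|X\setminus\Cand^E_c(j)|\le2$ for some $j\in J_c$.
Define $\mathcal L^T$ likewise from the sets $\Cand^T_c(i)$.
Both families are closed under taking subsets, and each has at most $n^32^\omega$ members.

We define an acyclic digraph $\mathcal G_c$.
Its nodes are the tuples $(u,v,X,Y)$ with
\[
0\le u,v\le n-1,\qquad X\subseteq A_u\setminus B_v,\qquad Y\subseteq B_v\setminus A_u,
\qquad X\in\mathcal L^E,\qquad Y\in\mathcal L^T .
\]
There are at most $n^84^\omega$ nodes.
A task is \emph{pending} at a node if it lies in exactly one of $A_u$ and $B_v$.
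The node gives each pending task a side.
The tasks of $A_u\setminus B_v$ are tardy, except those of $X$.
The tasks of $B_v\setminus A_u$ are early, except those of $Y$.
An arc joins two nodes if exactly one of $u,v$ changes, this index increases by one,
and the two nodes agree on the tasks that are pending at both.

A path from $(0,0,\emptyset,\emptyset)$ to $(n-1,n-1,\emptyset,\emptyset)$ is called \emph{complete}.
Along such a path, each task of $J_c$ is pending at a non-empty run of consecutive nodes,
so it receives exactly one side.
A complete path therefore encodes a pair $(c,E)$.
The next theorem shows that no optimal pair is lost.

\begin{thm}\label{path}
\textbf{If} $(c,E)$ is an optimal pair, \textbf{then} it is encoded by a complete path of $\mathcal G_c$.
\end{thm}

\begin{proof}
With each $(u,v)$ we associate $X=E\cap(A_u\setminus B_v)$ and $Y=T\cap(B_v\setminus A_u)$.
Every couple in $X\times Y$ is an inversion.
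We walk from $(0,0)$ to $(n-1,n-1)$ as follows.
If $X\cup Y$ is empty, we increase any index that is smaller than $n-1$.
Otherwise we pick a longest task of $X\cup Y$.
We increase $v$ if this task is in $X$, and $u$ if it is in $Y$.
This is possible, since $X\ne\emptyset$ implies $v<n-1$, and $Y\ne\emptyset$ implies $u<n-1$.
We check by induction that $X\in\mathcal L^E$ and $Y\in\mathcal L^T$ along the walk.

$\rightarrow$ Suppose that $v$ increases.
Then $X$ gains no task and $Y$ gains at most one.
Before the step, either $Y$ is empty or a longest task $i$ of $X\cup Y$ lies in $X$.
In the latter case $Y\subseteq\Cand^T_c(i)$ by Lemma~\ref{candidates}(i).
So the new $Y$ is in $\mathcal L^T$.

$\rightarrow$ Suppose that $u$ increases.
Then $Y$ gains no task and $X$ gains at most one.
Before the step, either $X$ is empty or a longest task $j$ of $X\cup Y$ lies in $Y$.
In the latter case $X\subseteq\Cand^E_c(j)\cup\{i_0\}$ by Lemma~\ref{candidates}(ii).
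So the new $X$ is in $\mathcal L^E$.
\end{proof}

If the two orders coincide, then $\omega=0$,
and walking along the diagonal $u=v$ amounts to the scan used in~\cite{HP}.

\subsection{Approximating the best completion of a prefix}

From now on the tasks are numbered so that $p_1\ge\dots\ge p_n$, and $[k]=\{1,\dots,k\}$.
A \emph{$k$-prefix} is a couple $(c,Z)$ with $Z\subseteq[k]\setminus\{c\}$.
A pair $(c,E)$ \emph{extends} it if $T\cap[k]=Z$.
Let $f^*(c,Z)$ be the minimum of $f$ over the pairs that extend $(c,Z)$
and are encoded by a complete path, with $f^*=\infty$ if there is none.
The following lemma uses the state trimming familiar from approximation schemes~\cite{IK}.
Its error is proportional to $p_k$, however long the first tasks are.

\begin{lm}\label{trim}
For $k\ge1$ and a $k$-prefix $(c,Z)$, one can in $(rn)^{O(1)}4^\omega$ operations
either detect that $f^*(c,Z)=\infty$,
or find a pair extending $(c,Z)$ with $f(c,E)\le f^*(c,Z)+p_k/n^3$.
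\end{lm}

\begin{proof}
Delete from $\mathcal G_c$ the nodes that give some task of $[k]$ a side contradicting $Z$.
A path from the initial node has a \emph{label} $(L,M,W,G)$, initially $(0,0,\beta_c,0)$.
An arc that adds an early task $j$ to $A_u$ replaces the label by
\[
\big(L+p_j,\ M,\ W-\alpha_j,\ G+\alpha_j(p_c+L)\big).
\]
An arc that adds a tardy task $j$ to $B_v$ replaces it by
\[
\big(L,\ M+p_j,\ W+\beta_j,\ G+\beta_j(M+p_j)\big).
\]
Other arcs leave it unchanged.
A complete path has $L=p(E)$, $W=w$ and $G=g$, so its label determines $f$.

At a given node, the contribution of the tasks of $[k]$ to $L$ and to $M$ is fixed.
Hence $L$ and $M$ lie in known intervals of length $np_k$, and $W\in[-n,n]$.
Let $\xi=1/(12rn^5)$, and cut this range of $(L,M,W)$ into $(rn)^{O(1)}$ cells
with sides $\xi p_k$, $\xi p_k$ and $\xi$.
We propagate the labels in topological order.
At each node and in each cell we keep one label with the smallest $G$, together with its path.
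At the last node we return the kept path with the smallest $f$.

Consider any path with $m$ arcs and label $(L^*,M^*,W^*,G^*)$.
Some label kept at its end node satisfies
\[
|L-L^*|\le m\xi p_k,\quad |M-M^*|\le m\xi p_k,\quad |W-W^*|\le m\xi,\quad G\le G^*+m^2\xi p_k .
\]
This follows by induction on $m$.
Following one more arc preserves the first three differences and raises $G-G^*$ by at most $m\xi p_k$.
Passing to the label kept in the same cell then adds at most one cell side
to each of the first three differences, and does not raise $G$.

We apply this to a complete path attaining $f^*(c,Z)$, for which $m\le2n$.
The functions $h=[L+p_c-d]^+$ and $[L-d]^+$ are $1$-Lipschitz in $L$.
Also $h\le nrp_k$, because $h=0$ in the unrestrictive case and $h\le p(J)$ otherwise.
By~\eqref{deff}, the loss in $f$ is at most
\[
4n^2\xi p_k+n\cdot2n\xi p_k+nrp_k\cdot2n\xi+2n\cdot2n\xi p_k\ \le\ 12rn^2\xi p_k\ =\ p_k/n^3 .\qedhere
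\]
\end{proof}

\subsection{The algorithm and its validity}

The algorithm decides the tasks from the longest to the shortest,
and keeps every prefix that cannot yet be ruled out.
\begin{enumerate}
\item Compute the candidate sets and the graphs $\mathcal G_c$.
Set $\Lambda_0=\{(c,\emptyset)\mid c\in J\}$.
\item For $k=1,\dots,n$, apply Lemma~\ref{trim} to each $k$-prefix $(c,Z)$
with $(c,Z\setminus\{k\})\in\Lambda_{k-1}$.
Let $\Lambda_k$ consist of those prefixes whose returned value of $f$
exceeds the smallest one by at most $p_k/n^3$.
\item Among the pairs found for $k=n$, output the schedule of one with the smallest $f$.
\end{enumerate}
To bound the lists, we introduce the families of nearly optimal prefixes
\[
\mathcal N_{c,k}=\big\{\,[k]\cap(J_c\setminus E)\ \big|\ E\subseteq J_c,\ f(c,E)\le\OPT+2p_k/n^3\,\big\}.
\]

\begin{thm}\label{valid}
The algorithm outputs an optimal schedule. Its number of operations is at most
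\[
(rn)^{O(1)}\,4^\omega\sum_{c\in J}\sum_{k=1}^n|\mathcal N_{c,k}| .
\]
\end{thm}

\begin{proof}
Fix an optimal pair. We show by induction that its $k$-prefix lies in $\Lambda_k$.
By the induction hypothesis, this prefix is examined in round $k$.
By Theorem~\ref{path} and Lemma~\ref{trim}, the value returned for it is at most $\OPT+p_k/n^3$.
Every returned value is at least $\OPT$ by Lemma~\ref{encoding}, so the prefix is kept.
An $n$-prefix determines its pair, so the last round finds a pair with $f=\OPT$.
Its schedule is optimal by Lemma~\ref{encoding}(i).

It also follows that every $(c,Z)\in\Lambda_k$ has a returned value of at most $\OPT+2p_k/n^3$,
whence $Z\in\mathcal N_{c,k}$.
Round $k$ uses Lemma~\ref{trim} at most $2|\Lambda_{k-1}|$ times,
and the first step takes $n^{O(1)}4^\omega$ operations.
\end{proof}

\section{Random instances}\label{sec_random}

In this section $p$ and $d$ are fixed and the penalties are $\phi$-random.
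We bound the second moments of the two random factors in Theorem~\ref{valid}.
The letter $C$ denotes constants that depend only on $\phi$ and $r$, and may change from line to line.
We use the Chernoff bounds for a sum $S$ of independent indicators with mean $\nu$:
\begin{equation}\label{chernoff}
\Pr[S\ge t]\le(e\nu/t)^t\quad(t>0),\qquad\qquad \Pr[S\le\nu/2]\le e^{-\nu/8}.
\end{equation}

\subsection{The width}

\begin{lm}\label{width}
$\Ex[16^{\,\omega}]\le n^{C}$.
\end{lm}

\begin{proof}
There are fewer than $2n^2$ candidate sets, and the model is symmetric in $\alpha$ and $\beta$.
It is therefore enough to bound $\Ex[16^{|\Cand^T_c(i)|}]$ for fixed $c$ and $i$.
We condition on the penalties of $i$ and use the notation of Section~\ref{sec_cand}.

\point{Classes of tasks}
We partition the tasks of $J_c$ that are shorter than $i$ into classes.
For $\pi,\varepsilon\in\{\frac12,\frac14,\frac18,\dots\}$,
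the class $K(\pi,\varepsilon)$ consists of the tasks $l$ with
\[
\pi\le p_l/p_i<2\pi\qquad\text{and}\qquad\varepsilon\le\epsilon_l<2\varepsilon .
\]
Since $p_l/p_i+\epsilon_l=1$, a non-empty class has $\pi=\frac12$ or $\varepsilon=\frac12$.
In a class $K=K(\pi,\varepsilon)$, we identify task $l$ with the point
$(\hx_l,\hy_l)=\frac{\pi p_i}{\varepsilon}(x_l,y_l)$.
Let $\theta=8\kappa$.
We call $j\in K$ \emph{active} if $\hx_j>0$, $0<\hy_j\le\theta$, and
\begin{align}
\sum_{l\in K:\ \hx_l\le0<\hy_l}\min(\hx_j,\,\hy_j,\,\hy_l)&\le\theta,\label{A2}\\
\sum_{l\in K:\ 0<\hx_l<\hx_j,\ \hy_l>0}\min(\hx_j-\hx_l,\,\hy_l,\,1)&\le\theta.\label{A3}
\end{align}
Every task $j\in\Cand^T_c(i)\cap K$ is active.
To see this, keep only the terms $l\in K$ in~\eqref{C1}--\eqref{C3},
and use $p_l\ge\pi p_i$, $\varepsilon\le\epsilon_j<2\varepsilon$ and $\epsilon_l\le2\epsilon_j$.
The number $N_K$ of active tasks of $K$ depends only on the penalties in $K$.
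So the variables $N_K$ are independent.

We have $\hx_l=\lambda_l\big((1-\epsilon_l)\alpha_i-\alpha_l\big)$
and $\hy_l=\lambda_l\big(\beta_l-(1-\epsilon_l)\beta_i\big)$,
where $\lambda_l=\frac{\pi p_i}{\varepsilon p_l}>\frac1{2\varepsilon}$.
Hence all these coordinates are independent, with densities at most $2\phi\varepsilon$.
If $\alpha_l\ge(1-\varepsilon/2)\bar\alpha$, then $\hx_l\le0$.
If $\beta_l\ge(1-\varepsilon/2)\bar\beta$, then $\hy_l\ge\bar\beta/4$.
The density bound forces $\bar\beta\ge1/\phi$.
With $\gamma=1/(4\phi)$, assumption~\eqref{model} therefore gives
\begin{equation}\label{lower}
\Pr[\hx_l\le0]\ge\frac{\varepsilon}{2\phi},\qquad\Pr[\hy_l\ge\gamma]\ge\frac{\varepsilon}{2\phi}.
\end{equation}

\begin{claim}
There is $k_0=k_0(\phi,r)$ such that $\Pr[N_K\ge k]\le k^{-k/100}$
for every class $K$ and every $k\ge k_0$.
\end{claim}

\begin{proof}[Proof of the claim]
Let $\mu=|K|\varepsilon^2$.
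For an interval $I$, let $m(I)=\varepsilon\sum_{l\in K}\Pr[\hx_l\in I]$,
so that $m(I)\le2\phi\mu|I|$.
The expected number of points in $I\times(0,t]$ is at most $2\phi t\,m(I)$.
By~\eqref{lower}, the expected number in $I\times[\gamma,\infty)$ is at least $m(I)/(2\phi)$.

Let $k$ be large and $\eta=k^{-0.6}$, so that $\eta\le\gamma$.
Choose $R$ with $m\big((0,R]\big)=k^{1.1}$, and put $I_0=(0,R+\eta]$.
If no such $R$ exists, put $I_0=(0,\infty)$. In both cases
\begin{equation}\label{mI}
m(I_0)\le k^{1.1}+2\phi\mu\eta .
\end{equation}
Suppose that $R$ exists.
Except with probability $\exp(-k^{1.1}/(16\phi))$,
at least $k^{1.1}/(4\phi)$ points lie in $(0,R]\times[\gamma,\infty)$.
For a task $j$ with $\hx_j>R+\eta$, each of them contributes at least $\eta$ to~\eqref{A3}.
Since $k^{0.5}/(4\phi)>\theta$, such a task is not active.
Thus, outside this exceptional event, every active task has $\hx_j\in I_0$.
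We now distinguish two cases.

\smallskip
$\rightarrow$ Suppose that $\mu\le k^{1.5}$, so that $m(I_0)\le Ck^{1.1}$.
Assume $N_K\ge k$, and let $j$ be an active task with the largest $\hx_j$.
By~\eqref{A3}, at most $\theta/\eta\le k/3$ active tasks $l$
have both $\hx_j-\hx_l>\eta$ and $\hy_l>\eta$.
Cut $I_0$ into consecutive half-open intervals of length $\eta$, the last one possibly shorter.
The interval $[\hx_j-\eta,\hx_j]$ meets at most two of them.
So either $I_0\times(0,\eta]$ contains at least $k/3$ points,
or $I\times(0,\theta]$ contains at least $k/6$ points for one of these intervals $I$.

The first count has mean at most $Ck^{0.5}$.
The means $\nu_I$ of the other counts satisfy $\nu_I\le C\mu\eta\le Ck^{0.9}$
and $\sum_I\nu_I\le Ck^{1.1}$.
By~\eqref{chernoff}, the two events have total probability at most
\[
(Ck^{-0.5})^{k/3}+\sum_I(6e\nu_I/k)^{k/6}\ \le\ (Ck^{-0.5})^{k/3}+Ck^{0.1}(Ck^{-0.1})^{k/6-1}.
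\]

$\rightarrow$ Suppose that $\mu>k^{1.5}$, so that $m(I_0)\le C\mu$ by~\eqref{mI}.
By~\eqref{lower}, except with probability $\exp(-k^{1.5}/(32\phi^2))$,
at least $\mu/(8\phi^2)$ points have $\hx_l\le0$ and $\hy_l\ge\gamma$.
Put $\eta'=8\phi^2\theta/\mu$, which is less than $\gamma$ for large $k$.
Then~\eqref{A2} forces $\min(\hx_j,\hy_j)\le\eta'$ for every active task.
So all active tasks lie in
\[
\big((0,\eta']\times(0,\theta]\big)\ \cup\ \big(I_0\times(0,\eta']\big).
\]
The expected number of points in this set is at most $C\mu\eta'\le C$.
It contains at least $k$ points with probability at most $(C/k)^k$.

\smallskip
In each case, the probabilities found add up to at most $k^{-k/100}$ once $k$ is large enough.
\end{proof}

\point{Combining the classes}
The claim implies that $\Ex[16^{N_K}]\le C$ for every class.
We use this bound for the classes with $\min(\pi,\varepsilon)\ge1/n$,
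of which at most $2\log_2n$ are non-empty.
In any other class, an active task has $\alpha_j<2\pi$ and $0<\hy_j\le\theta$.
This event has probability at most $2\phi\pi\cdot2\phi\varepsilon\theta\le C/n$,
independently for the different tasks.
Altogether,
\[
\Ex\big[16^{|\Cand^T_c(i)|}\big]\le C^{2\log_2n}\,(1+15C/n)^n .
\]
This is bounded by a power of $n$ whose exponent depends only on $\phi$ and $r$.
\end{proof}

\subsection{The number of nearly optimal prefixes}

The next lemma is an isolation argument in the tradition of~\cite{MVV,BV2,RT}.
A family \emph{shatters} a set $S$ if every subset of $S$ is the intersection of $S$ with some member.
The Sauer--Shelah lemma~\cite{Sauer,Shelah} states that a family of subsets of an $N$-element set
which shatters no set of size $m+1$ has at most $\sum_{s\le m}\binom Ns\le(N+1)^m$ members.

\begin{lm}\label{isolation}
For all $c$ and $k$, $\ \Ex\big[|\mathcal N_{c,k}|^2\big]\le e^{4\phi}$.
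\end{lm}

\begin{proof}
Fix $S\subseteq[k]\setminus\{c\}$, and condition on all the penalties except $(\beta_j)_{j\in S}$.
Let $F_0$ be the minimum of $f(c,E)$ subject to $T\cap S=\emptyset$.
For $j\in S$, let $F_j$ be its minimum subject to $T\cap S=\{j\}$.

The value $f(c,E)$ does not depend on $\beta_j$ when $j\in E$.
When $j\in T$, the function $f(c,E)-p_j\beta_j$ is non-decreasing in $\beta_j$, because $h\ge0$.
Hence $F_0$ is a constant, and $F_j$ is a function of $\beta_j$ alone
that increases at rate at least $p_j\ge p_k$.

If $\mathcal N_{c,k}$ shatters $S$, then $F_0$ and all the $F_j$ lie in $[\OPT,\OPT+2p_k/n^3]$.
So $|F_j-F_0|\le2p_k/n^3$ for all $j\in S$,
which confines each $\beta_j$ to a fixed interval of length at most $4/n^3$.
Thus $S$ is shattered with probability at most $(4\phi/n^3)^{|S|}$.
By the Sauer--Shelah lemma with $N\le n-1$,
\[
\Ex\big[|\mathcal N_{c,k}|^2\big]\le\sum_{m\ge0}n^{2m}\cdot\frac{n^m}{m!}\Big(\frac{4\phi}{n^3}\Big)^m=e^{4\phi}.\qedhere
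\]
\end{proof}

\subsection{Expected running time}

We can now prove the result announced in the introduction.

\begin{thm}\label{main}
Let $p$ and $d$ be fixed, let the penalties be $\phi$-random, and let $r$ be given by~\eqref{defr}.
With probability one, the algorithm of Section~\ref{sec_algo} outputs an optimal schedule.
Its expected number of arithmetic operations and comparisons is at most $n^{C(\phi,r)}$.
For fixed $\phi$, it is therefore polynomial in $n$\\
(i) for arbitrary processing times, \textbf{if} the due date is unrestrictive;\\
(ii) for an arbitrary due date, \textbf{if} $p_{\max}/p_{\min}$ is bounded by a constant.
\end{thm}

\begin{proof}
Validity is given by Theorem~\ref{valid}.
By the Cauchy--Schwarz inequality and Lemmas~\ref{width} and~\ref{isolation},
\[
\Ex\big[4^\omega|\mathcal N_{c,k}|\big]\le\sqrt{\Ex[16^\omega]\;\Ex\big[|\mathcal N_{c,k}|^2\big]}\le n^{C/2}e^{2\phi}.
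\]
It remains to sum over $c$ and $k$ in the bound of Theorem~\ref{valid}.
All the constants can be taken non-decreasing in $r$, which gives (ii).
\end{proof}

\subsection{Comparison with linear relaxations}

The compact formulation (F2) of~\cite{FFK} for the unrestrictive case
has a binary variable $\delta_j$, equal to $1$ if task $j$ completes by $d$.
For $i<j$ it has a continuous variable $z_{ij}$ subject to
$|\delta_i-\delta_j|\le z_{ij}\le\min(\delta_i+\delta_j,\,2-\delta_i-\delta_j)$.
It minimizes
\[
\sum_j\beta_jp_j(1-\delta_j)+\sum_{i<j}p_ip_j\Big(\min(a_i,a_j)\frac{\delta_i+\delta_j-z_{ij}}2
+\min(b_i,b_j)\frac{2-\delta_i-\delta_j-z_{ij}}2\Big).
\]
The experiments of~\cite{FFK} show that its linear relaxation is weak.
The following property shows that branching alone does not make up for this.

\begin{pte}\label{bb}
\textbf{If} $d\ge p(J)$, the penalties are $\phi$-random,
and $\phi$ and $p_{\max}/p_{\min}$ are bounded by constants,\\
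\textbf{then}, with probability at least $1-e^{-n/16}$,
every branch-and-bound tree that solves \textup{(F2)} by branching on the $\delta$ variables,
using the linear relaxation without additional cuts, has $2^{\Omega(n)}$ nodes.
\end{pte}

\begin{proof}
A task has both penalties at least $1/(4\phi)$ with probability at least $9/16$.
By~\eqref{chernoff}, there are at least $n/4$ such tasks, except with probability $e^{-n/16}$.
In any schedule, at least half of them complete on the same side of $d$.
Hence $\OPT\ge\frac{p_{\min}}{4\phi}\binom{\lceil n/8\rceil}2$.

Consider a node at which $k$ variables are fixed.
Give the other $\delta_j$ the value $1/2$.
Put $z_{ij}=1$ if both $\delta_i$ and $\delta_j$ are free, and $z_{ij}=|\delta_i-\delta_j|$ otherwise.
This point is feasible for the relaxation.
The terms with two free indices vanish, and every other term is at most $p_{\max}$.
So the value of the relaxation is at most $(k+1)\,n\,p_{\max}$.
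This is less than $\OPT$ up to a depth $k=\Omega(n)$, so no node can be closed before that depth.
\end{proof}

\section{Conclusion}

We have shown that the common due date problem with uniformly random real penalties
can be solved exactly in expected polynomial time.
This holds for all processing times if the due date is unrestrictive,
and for all due dates if the processing times are within a constant factor of each other.
The key steps are Corollary~\ref{both}, which limits the inversions of an optimal schedule,
and Theorem~\ref{path}, which turns this limit into a dynamic program along two different orders.
Neither step uses randomness.

The exponent given by the proof is large, and we have not implemented the algorithm.
The candidate sets themselves are cheap to compute.
It would be interesting to test the implications of Lemma~\ref{candidates}
as cuts in the formulations of~\cite{FFK}.

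Three cases are not covered by our analysis.
The first is a restrictive due date with processing times of very different magnitudes,
where the shift of Lemma~\ref{gen} may move many short tasks across $d$.
The second is that of bounded densities without the tail condition in~\eqref{model}.
The third is that of penalties taking finitely many values.
Extending the result to parallel machines is a further open question.

\end{document}
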